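# The Components of a Gaussian Mixture are List Decodable up to Low Rank from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the components of a mixture of $k$ Gaussians in $\mathbb R^d$ takes a number of samples exponential in $k$. Afzali, Ashtiani and Liaw observed that polynomially many samples suffice to output a *list* containing the components, but their list has size $\exp(\tilde O(d^2))$. We determine how short the list can be. For constant accuracy in total variation and components of weight at least $1/k$, we show that $\tilde O(d^2)\,\mathrm{poly}(k)$ samples yield a list of size $\exp(d\,\mathrm{polylog}\,k)$, and that size $e^{d}$ is necessary until the sample size reaches $e^{\Omega(k)}$. No separation or boundedness is assumed, and the decoder can be made differentially private. Up to an update of polylogarithmic rank, each covariance is approximated by one of a set of candidates whose number does not depend on $d$.

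We also settle the problem when a Gaussian of weight $w$ is mixed with arbitrary noise. For accuracy $\alpha$, $\rho=\log^2(1/w)/\alpha^2$ and $d\gtrsim\rho$, the optimal list size falls from $\exp(\tilde\Theta(d^2))$ to $\exp(\Theta(d\rho))$ at sample size $d^2e^{\Theta(\rho)}$. As an application, unlabeled data reduce the number of labeled samples needed to learn a component from quadratic to linear in $d$.

## 1 Introduction

Learning a Gaussian mixture model (GMM) can mean estimating its density or estimating its components. The density of a mixture of $k$ Gaussians in $\mathbb R^d$ can be learned to total variation (TV) distance $\alpha$ from $\tilde O(kd^2/\alpha^2)$ samples [ABH+20]. The components require exponentially many samples in $k$, because mixtures with very different components can have almost the same density [MV10].

Afzali, Ashtiani and Liaw [AAL24] found a useful task between these two. They showed that polynomially many samples suffice to output a finite list that approximates every component of non-negligible weight. This was the key step in the first private learner for unrestricted GMMs. Their decoder treats the other components as arbitrary contamination and enumerates the outputs of a compression scheme. Its list has size $\exp(\tilde O(d^2))$, with one factor for each entry of a covariance matrix.

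The logarithm of the shortest possible list measures how much information about a component the sample leaves undetermined. It also bounds the number of labeled samples that are then needed to single the component out. If $d^2$ were the right exponent, polynomially many unlabeled samples would be of essentially no help in learning a component. So how much do they reveal?

Existing tools do not answer this question. Algorithms for list-decodable covariance estimation output short lists, but their error grows as the weight of the component decreases, and it cannot be made small in TV distance [IK22, DKL+23]. Robust identifiability theorems give small error, but only when the density is known to a precision that is exponentially small in $k$, or smaller [MV10, LM21, BDJ+22]. The closest result is a step of Bakshi et al. [BDJ+22], who recover covariances from the fourth Hermite tensor up to an error of rank polynomial in $k$. That step needs bounded parameters, and the algorithm around it uses $d^{O(k)}$ samples.

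We show that polynomially many samples reveal everything about the covariances of an arbitrary GMM except for a low-rank part and a choice from a dimension-free list. The exponent of the list size therefore drops from quadratic to linear in $d$. We prove lower bounds that match, and we obtain bounds that are tight up to constants in the exponent under arbitrary contamination. Section 2 fixes notation, Section 3 states the results, and Section 4 explains the ideas behind the proofs.

## 2 Preliminaries

Throughout, $d\ge2$, $0<w\le1/3$ and $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences; constants with subscripts are fixed. Logarithms are natural.

We identify distributions with their densities and write $\gamma=\mathcal N(0,I)$. All Gaussian components are nondegenerate. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. A *$k$-mixture* is a mixture of at most $k$ Gaussians. A component is *heavy* if its weight is at least $w$.

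### 2.1 List decoding and distribution learning

**Definition 2.1 (Huber's contamination).** $L_{\rm Hub}(n)$ is the least $L$ for which there is an algorithm with the following guarantee. For every Gaussian $G$ and every distribution $h$, given $n$ samples from $wG+(1-w)h$, it outputs at most $L$ Gaussians. With probability at least $2/3$, one of them is within TV distance $\alpha$ of $G$.

**Definition 2.2 (Components of a mixture).** $L_{\rm mix}(n)$ is the least $L$ for which there is an algorithm with the following guarantee. Given $n$ samples from any $k$-mixture, it outputs at most $L$ Gaussians. With probability at least $2/3$, every heavy component is within TV distance $\alpha$ of one of them.

An algorithm is $(\varepsilon,\delta)$-differentially private (DP) if changing one sample changes the probability $p$ of any output event to at most $e^\varepsilon p+\delta$. This property is preserved by post-processing.

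**Theorem 2.3 (Density estimation [ABH+20, AAL24, AMN24]).** From $\tilde O(kd^2/\xi^2)$ samples of a $k$-mixture $f$, one can output a $k$-mixture $g$ such that $d_{\rm TV}(f,g)\le\xi$ with probability at least $0.9$. The same is possible under $(\varepsilon,\delta)$-DP with $\mathrm{poly}(k,d,1/\xi,1/\varepsilon,\log(1/\delta))$ samples.

**Theorem 2.4 (Hypothesis selection [DL01, BKSW19]).** Suppose one of $L\ge2$ given distributions is within TV distance $\alpha$ of $G$. From $O(\log L/\alpha^2)$ samples of $G$, one can select a distribution within $4\alpha$ of $G$ with probability at least $0.9$. Under $(\varepsilon,0)$-DP, an additional $O(\log L/(\alpha\varepsilon))$ samples suffice.

### 2.2 Gaussians

Let $\Delta=\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$. By [DMR18, Theorem 1.1],

$$\tfrac1{100}\min\{1,\Delta\}\le d_{\rm TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu,\Sigma'))\le\tfrac32\Delta. \tag{2.1}$$

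By Pinsker's inequality, $d_{\rm TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma))\le\frac12\|\Sigma^{-1/2}(\mu-\mu')\|$.

The Bhattacharyya distance $D(G,H)=-\log\int\sqrt{GH}$ is affine invariant. If $\Sigma$ has eigenvalues $\lambda_i$, then

$$D(\gamma,\mathcal N(\mu,\Sigma))=\frac14\mu^\top(I+\Sigma)^{-1}\mu+\frac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}. \tag{2.2}$$

The next lemma is proved in the appendix.

**Lemma 2.5.** If $X$ is symmetric, $p\ge1$ and $p\|X\|\le1/2$, then $\mathbb E_\gamma(\mathcal N(0,I+X)/\gamma)^p\le\exp(p^2\|X\|_F^2/2)$.

We use the following standard facts, in which $x\sim\gamma$ and $N\ge2$. For the first five, see [LT91, Ver18].

- **Concentration.** A $b$-Lipschitz function of $x$ has variance at most $b^2$. It deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/2b^2}$.
- **Hanson–Wright.** For symmetric $M_1,\dots,M_N$,
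 $$\mathbb E\max_i|x^\top M_ix-\operatorname{tr}M_i|\le C\big(\sqrt{\log N}\max_i\|M_i\|_F+\log N\max_i\|M_i\|\big).$$
- **Sudakov.** If $v_1,\dots,v_N$ are pairwise $\delta$-separated, then $\mathbb E\max_i x^\top v_i\ge c\delta\sqrt{\log N}$.
- **Dual Sudakov.** The Frobenius unit ball of symmetric $d\times d$ matrices is covered by $\exp(Cd/\epsilon^2)$ operator-norm balls of radius $\epsilon$.
- **Maurey.** A convex combination of vectors of Euclidean norm at most $R$ is within $R/\sqrt Q$ of an average of $Q$ of them, with repetitions allowed.
- **Packing of subspaces [Paj98].** There is $c_0>0$ such that, for $1\le r\le d/2$, there are at least $e^{4dr}$ subspaces of dimension $r$ whose orthogonal projections are pairwise $c_0\sqrt r$-separated in Frobenius norm.

## 3 Main Results

We begin with arbitrary contamination. In this model, [AAL24] give $\log L_{\rm Hub}(n)=\tilde O(d^2)$ for $n\ge Cd/w$. Our first theorem shows that their bound is optimal up to a threshold on $n$, and determines the list size beyond it.

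**Theorem 3.1 (Huber's contamination).** Let $\rho=\log^2(1/w)/\alpha^2$.

1. If $n\ge d^2e^{C\rho}$, then $\log L_{\rm Hub}(n)\le Cd\rho$.
2. For every $n$, $\log L_{\rm Hub}(n)\ge cd\min\{\rho,d\}$.
3. If $d\ge C\rho$ and $n\le d^2e^{c\rho}$, then $\log L_{\rm Hub}(n)\ge cd^2$.

The threshold is superpolynomial in $1/w$ and exponential in $1/\alpha^2$. A decoder that regards the other components as arbitrary noise therefore cannot obtain a short list from polynomially many samples. Our main theorem shows that a decoder which uses their Gaussian form can.

**Theorem 3.2 (List decoding GMMs).** For an integer $t\ge1$, put

$$\ell=t\log\frac{etk}{w\alpha},\qquad \xi=w\Big(\frac{\alpha}{C\ell^2}\Big)^{2t},\qquad R_t=\frac{C\ell^6\,w^{-1/t}}{\alpha^2}.$$

To every $k$-mixture $g$ one can assign a list $\mathcal L(g)$ of Gaussians with these properties.

1. If $f$ is a $k$-mixture and $d_{\rm TV}(f,g)\le\xi$, then every heavy component of $f$ is within TV distance $\alpha$ of a member of $\mathcal L(g)$.
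2. $\log|\mathcal L(g)|\le dR_t$.
3. There is a set of at most $e^{R_t}$ matrices such that every covariance in $\mathcal L(g)$ differs from one of them by a matrix of rank at most $R_t$.

Consequently, $\log L_{\rm mix}(n)\le dR_t$ for $n=\tilde O(kd^2/\xi^2)$. The same list size is achievable under $(\varepsilon,\delta)$-DP with $\mathrm{poly}(k,d,1/\xi,1/\varepsilon,\log(1/\delta))$ samples.

The parameter $t$ trades samples for list size. The next theorem shows that the form of this trade-off is forced.

**Theorem 3.3 (Lower bounds for GMMs).** Let $n\ge2$ and let $1\le r\le d/2$ be an integer. Then $\log L_{\rm mix}(n)\ge dr$ in each of the following cases.

1. $k\ge3$ and $n\le c\,dr\,w^{-2}\alpha^{-4}$.
2. For some integer $t\ge1$, we have $r\le cw^{-1/t}/\alpha^2$, $k\ge Ctr\log(nr)$ and $n\le dr\,w^{-2}(C\alpha)^{-4t-4}$.3. $r\le c\log^2(1/w)/\alpha^2$ and $k\ge Cr\log(nr)$.

To compare the two theorems, fix $t$, ignore logarithmic factors, and suppose $k,d\gtrsim r=w^{-1/t}/\alpha^2$. The exponent $dr$ is achievable from $kd^2w^{-2}\alpha^{-4t}$ samples, and it is necessary up to $dr\,w^{-2}\alpha^{-4t-4}$ samples. The optimal exponent thus descends in steps $dw^{-1/t}/\alpha^2$, and we locate each drop up to a factor $kd/r$ in the sample size. For constant accuracy the picture is simple.

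**Corollary 3.4.** Fix $\alpha$, and let $w=1/k$ with $k\ge16$. Then

$$\log L_{\rm mix}(n)\ \begin{cases}\ge cd^2&\text{if }n\le ck^2d^2,\\ \le d\,\mathrm{polylog}\,k&\text{if }n\ge\tilde O(d^2)\,\mathrm{poly}(k),\\ \ge d&\text{if }n\le e^{ck}.\end{cases}$$

With $w=\alpha/k$, taking $k$-tuples from $\mathcal L(g)$ and a grid of weights also list decodes dense mixtures in the component-wise distance of [AAL24]. For constant $\alpha$, this reduces their exponent from $\tilde O(kd^2)$ to $kd\,\mathrm{polylog}\,k$.

Learning a Gaussian from its own samples takes $\Theta(d^2/\alpha^2)$ of them. The next corollary describes what happens when we also have unlabeled samples from a population of which it is a part.

**Corollary 3.5 (Labeled samples).** Suppose we receive $n$ samples from a $k$-mixture and $m$ samples from one of its heavy components $G$.

1. For $n$ as in Theorem 3.2, $m=O(dR_t/\alpha^2)$ suffices to learn $G$ to TV distance $4\alpha$. An additional $O(dR_t/(\alpha\varepsilon))$ samples of $G$ suffice to make the learner $(\varepsilon,0)$-DP with respect to those samples.
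2. In each case of Theorem 3.3, learning $G$ to TV distance $\alpha$ requires $m\ge c\,dr/\alpha^2$.

In particular, for constant $\alpha$, $w=1/k$ and $\tilde O(d^2)\,\mathrm{poly}(k)\le n\le e^{ck}$, the optimal $m$ is $d$ up to a factor $\mathrm{polylog}\,k$.

Our decoders are not computationally efficient. For mixtures, the bounds differ by the factors just noted, and we do not determine the list size when $k$ is much smaller than $1/\alpha^2$.

## 4 Technical Challenges and Contributions

**Few Gaussians fit under one density.** If $wG_i\le f$ for all $i$, then $\int\max_iG_i\le1/w$. For Gaussians that differ only in their means, Sudakov's inequality turns this into a bound on the number of separated candidates. For covariances the log-likelihood ratios are quadratic, and that argument fails in general.

**Flat quadratic forms.** Call a matrix *flat* if its operator norm is much smaller than its Frobenius norm. A flat quadratic form in a Gaussian vector is nearly Gaussian, so flat changes of the covariance act like changes of a mean. Covering a Frobenius ball by sets with flat differences costs an exponent linear in $d$. This gives Theorem 3.1 and is the source of the low-rank part in Theorem 3.2.

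**Domination is not enough.** A flat perturbation $G$ of $\gamma$ at distance $\Theta(\alpha)$ satisfies $wG\le\gamma$ outside a set of mass $e^{-\Theta(\rho)}$. Polynomially many samples do not see that set. We therefore need a test that is nonnegative on every Gaussian without being a nonnegative function.

**A test for mixtures.** We move the covariance of a reference Gaussian along a flat direction $B$. Each component then responds almost like a pure exponential $e^{\beta s}$ in the step size $s$. Even derivatives of exponentials are nonnegative, so components of the same mixture cannot cancel each other. If all nearby estimated components have $\beta\approx0$ and a heavy true component does not, the $2t$-th derivative separates the two mixtures. Convex duality turns this into a decomposition of the true covariance.

**Unbounded parameters.** Very thin components are removed by adding Gaussian noise. Very wide or distant ones are handled by evaluating likelihood ratios near a random point drawn from approximately the target component. A component with tiny overlap is invisible there, and all others have bounded natural parameters. No clustering step is needed.

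**Hiding a subspace.** For the lower bounds, we write $\gamma$ almost exactly as a mixture containing a Gaussian that is slightly narrower on an arbitrary subspace. We split off one direction at a time, so the number of components is linear in the dimension of the subspace. Polynomial extrapolation then produces the factor $w^{-1/t}$.

## 5 A Coarse Cover

Both decoders first locate a component up to constant spectral factors.

**Lemma 5.1.** Let $H=\mathcal N(\mu_H,\Sigma_H)$ and $u\ge1$. There is a set of at most $\exp(Cd(u^2+\log(1/\alpha)))$ pairs $(\mu_0,S)$, with $S\succ0$ and $\operatorname{rank}(S-\Sigma_H)\le Cu$, with the following property. For every $G=\mathcal N(\mu,\Sigma)$ with $D(G,H)\le u$, some pair satisfies

$$\tfrac13S\preceq\Sigma\preceq3S,\qquad\|S^{-1/2}\Sigma S^{-1/2}-I\|_F\le C\sqrt u,\qquad\|\Sigma^{-1/2}(\mu-\mu_0)\|\le\alpha. \tag{5.1}$$

*Proof.* By affine invariance, assume $H=\gamma$. Put $\kappa=4e^{4u}$. Formula (2.2) shows that:

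- all eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$;
- at most $r_0=\lceil Cu\rceil$ of them lie outside $[1/2,2]$;
- the others satisfy $\sum(\lambda_i-1)^2\le Cu$;
- $\|\mu\|^2\le4u(1+\kappa)$.

Let $S^*$ be obtained from $\Sigma$ by replacing each eigenvalue in $[1/2,2]$ with $1$. Then $\frac12S^*\preceq\Sigma\preceq2S^*$ and $S^*\succeq I/\kappa$. Moreover, $S^*=I+\sum_{i\le r_0}\pm x_ix_i^\top$ with $\|x_i\|\le\sqrt\kappa$.

Round each $x_i$ to a net of this ball with mesh $1/(12r_0\kappa^{3/2})$. This gives one of $\exp(Cdu^2)$ matrices $S$, with $\|S-S^*\|\le1/(4\kappa)$. Hence $\frac34S^*\preceq S\preceq\frac54S^*$, which proves the first inequality. Since $S-S^*$ has rank at most $2r_0$, the second follows from the triangle inequality. For the third, round $\mu$ to a net with mesh $\alpha/\sqrt\kappa$. ∎

**Lemma 5.2.** If $G$ is a heavy component of $f$, and $g$ is a $k$-mixture with $d_{\rm TV}(f,g)\le w/2$, then some component $H$ of $g$ has $D(G,H)\le\log(2k/w)$.

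*Proof.* Since $wG\le f$, we have $w/2\le\int\min(wG,g)\le\sum_H\int\min(G,H)\le\sum_H\int\sqrt{GH}$. ∎

## 6 List Decoding under Huber's Contamination

We need a one-sided Sudakov inequality for flat quadratic forms. Minorations of this kind are due to Talagrand [Tal92]; we prove the version we use.

**Lemma 6.1.** There are constants $c_1,N_0$ such that the following holds for $N\ge N_0$. Let $M_1=0,M_2,\dots,M_N$ be symmetric matrices with

$$\|M_i-M_j\|_F\ge\delta\ \ (i\ne j),\qquad\|M_i\|_F\le36\delta,\qquad\|M_i\|\le c_1\delta/\sqrt{\log N}.$$

Put $X_i(x)=x^\top M_ix-\operatorname{tr}M_i$. Then $\mathbb E_\gamma\max_iX_i\ge c\delta\sqrt{\log N}$.

*Proof.* Write $x=\sqrt{1-\epsilon^2}\,y+\epsilon z$, with independent $y,z\sim\gamma$ and $0<\epsilon\le1/2$. Then

$$X_i(x)=(1-\epsilon^2)X_i(y)+2\epsilon\sqrt{1-\epsilon^2}\,z^\top M_iy+\epsilon^2X_i(z).$$

For $i\ne j$, the function $\|(M_i-M_j)y\|$ has second moment at least $\delta^2$ and Lipschitz constant at most $2c_1\delta/\sqrt{\log N}$. For small $c_1$, concentration shows that it is below $\delta/2$ with probability at most $N^{-3}$. Also $\mathbb EX_i(y)^2\le C\delta^2$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ at least half of the indices have $X_i(y)\ge-C\delta$.

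Thus, with probability at least $1/2$ over $y$, there are $N/2$ indices for which $X_i(y)\ge-C\delta$ and the vectors $M_iy$ are $\delta/2$-separated. For such $y$, the Sudakov and Hanson–Wright inequalities give

$$\mathbb E_z\max_iX_i(x)\ge-C\delta+(c\epsilon-C\epsilon^2)\,\delta\sqrt{\log N}.$$

For all other $y$, the maximum is at least $X_1=0$. Choose a small constant $\epsilon$ and then a large $N_0$. ∎

*Proof of Theorem 3.1(1).* We obtain error $C\alpha$, which suffices after rescaling $\alpha$. For $\delta>0$, let $N_\delta=\lceil\exp(C_0\log^2(1/w)/\delta^2)\rceil$, where $C_0$ is a large constant. Put $N=N_\alpha$.

**Feasible Gaussians.** Let $\mathcal A$ consist of the intersections of at most $N$ sets, each defined by a strict or weak quadratic inequality. Its VC dimension is $O(d^2N\log N)$. Hence, with $n\ge d^2e^{C\rho}$ samples, with probability at least $0.9$ the empirical measure $\hat p$ is accurate to within $1/N$ on all of $\mathcal A$.

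Call a Gaussian $G$ *feasible* if $wG(A)\le\hat p(A)+1/N$ for all $A\in\mathcal A$. On the event above, the target is feasible. It remains to cover the feasible set by $\exp(Cd\rho)$ sets of TV diameter $C\alpha$.

Given at most $N$ feasible Gaussians, partition $\mathbb R^d$ according to which has the largest density, breaking ties by index. The parts belong to $\mathcal A$. Summing the feasibility conditions gives

$$\int\max_iG_i\le2/w. \tag{6.1}$$

**Coarse groups.** Pointwise, $\max_iG_i\ge\sum_iG_i-\sum_{i<j}\sqrt{G_iG_j}$. So (6.1) rules out $\lceil4/w\rceil$ feasible Gaussians with pairwise distances $D>\log(4/w)$. Take a maximal family with such distances and apply Lemma 5.1 to each member, with $u=\log(4/w)$. This divides the feasible set into $\exp(Cd\rho)$ groups, each satisfying (5.1) for one pair $(\mu_0,S)$.

Fix a group, and represent $\mathcal N(\mu,\Sigma)$ by $\Omega=S^{1/2}\Sigma^{-1}S^{1/2}$. Then $\frac13I\preceq\Omega\preceq3I$. Diameters below refer to these matrices. The group has Frobenius diameter at most $C\sqrt{\log(1/w)}$.

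**Halving the diameter.** Let $\alpha\le\delta\le C\sqrt{\log(1/w)}$. We claim that a subset of Frobenius diameter at most $4\delta$ splits into $\exp(Cd\log N_\delta)$ subsets of diameter at most $2\delta$.

By the dual Sudakov inequality, it splits into $\exp(Cd\log N_\delta)$ parts of operator-norm diameter at most $c_1\delta/(9\sqrt{\log N_\delta})$. It suffices to show that no part contains $N_\delta$ members that are pairwise $\delta$-separated in Frobenius norm.

Suppose $G_1,\dots,G_{N_\delta}$ are such members. Choose coordinates in which $G_1=\gamma$, and let $M_i$ be the Hessian of $\log(G_i/\gamma)$. Up to a common rotation, $M_i=\Omega_1^{-1/2}(\Omega_1-\Omega_i)\Omega_1^{-1/2}$. These matrices satisfy the hypotheses of Lemma 6.1 with $\delta/3$ in place of $\delta$. For suitable vectors $b_i$,

$$\log(G_i/\gamma)=\tfrac12X_i(x)+b_i^\top x-\mathrm{KL}(\gamma\|G_i).$$

By (5.1), the eigenvalues of $I-M_i$ lie in $[1/9,9]$ and the means are $O(\alpha)$. Hence $\mathrm{KL}(\gamma\|G_i)\le C(\delta^2+1)\le C\log(1/w)$.

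Averaging over $x$ and $-x$ shows that the linear terms cannot decrease the expected maximum. Jensen's inequality and Lemma 6.1 now give

$$\log\int\max_iG_i\ge\mathbb E_\gamma\max_i\log(G_i/\gamma)\ge(c\sqrt{C_0}-C)\log(1/w).$$

For large $C_0$ this contradicts (6.1), which proves the claim.

**Conclusion.** Apply the claim with $\delta=2^j\alpha$, for $j$ decreasing to $0$. Since $\sum_j\log N_{2^j\alpha}\le C\rho$, each group splits into $\exp(Cd\rho)$ sets of diameter at most $2\alpha$. By (2.1) and (5.1), these sets have TV diameter at most $C\alpha$. Output one member of each. ∎

## 7 Mixtures that are Close in Total Variation

This section proves the structural theorem behind Theorem 3.2. Given $S\succ0$, we encode a covariance $\Sigma$ by

$$T(\Sigma)=S^{1/2}(S+\Sigma)^{-1}S^{1/2}.$$

**Theorem 7.1.** There is a constant $C_*$ such that the following holds. Let $f,g$ be $k$-mixtures with $d_{\rm TV}(f,g)\le\xi\le w/2$. Let $\mathcal N(\mu,\Sigma)$ be a heavy component of $f$, and suppose $\frac13S\preceq\Sigma\preceq3S$. For an integer $t\ge1$, put

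$$\Lambda=\log(k/\xi),\qquad K=C_*t\Lambda\,w^{-1/(2t)},$$

and assume $\xi\le(\alpha/K)^{2t}$. Let $T_j$ encode the covariance of the $j$-th component of $g$. Then there are an index set $J$ and $j_0\in J$ such that $\|T_j-T(\Sigma)\|_F\le C\sqrt\Lambda$ for all $j\in J$, and

$$T(\Sigma)=T_{j_0}+\sum_{j\in J}\lambda_j(T_j-T_{j_0})+Z+E,$$

where $Z,E$ are symmetric, $\sum_j|\lambda_j|\le K$, $\|Z\|_*\le K$ and $\|E\|_F\le\alpha$.

*Proof.* The constants $C$ and $C_1$ below do not depend on $C_*$, which is chosen last. Note that $\Lambda\ge1$.

**Step 1: normalization.** Convolve both mixtures with $\mathcal N(0,S)$, and apply the map $x\mapsto(S+\Sigma)^{-1/2}(x-\mu)$. This does not increase their TV distance, and the target component becomes $\gamma$. We keep the names $f,g$.

A covariance $\Sigma'$ becomes one with inverse $U^\top T(\Sigma')U$, where $U=S^{-1/2}(S+\Sigma)^{1/2}$. The singular values of $U$ lie in $[1,2]$. In particular, all covariances are now at least $I/4$.

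For each component $H$ of either mixture, write

$$H/\gamma=e^{q_H},\qquad q_H(x)=q_H(0)+b_H^\top x+\tfrac12x^\top M_Hx.$$

If $H$ originally had covariance $\Sigma'$, then $M_H=U^\top(T(\Sigma)-T(\Sigma'))U$. Also $\|M_H\|\le3$.

Call $H$ *near* if $D(\gamma,H)\le3\Lambda$, and *far* otherwise. For $\lambda\ge1/4$, we have

$$\lambda^{-2}\le\frac{20}{1+\lambda},\qquad(1-1/\lambda)^2\le C\log\frac{1+\lambda}{2\sqrt\lambda}.$$

If $H=\mathcal N(\mu_H,\Sigma_H)$, then $b_H=\Sigma_H^{-1}\mu_H$ and $M_H=I-\Sigma_H^{-1}$. So (2.2) gives

$$\|b_H\|^2+\|M_H\|_F^2\le C\Lambda\qquad\text{for every near }H. \tag{7.1}$$

Let $J$ index the near components of $g$, and denote their matrices by $M_j$. By Lemma 5.2, $J$ is nonempty. Fix $j_0\in J$. Since $\|U^{-1}\|\le1$, it suffices to show that

$$M_{j_0}\in\Big\{\sum_{j\in J}\lambda_j(M_j-M_{j_0})+Z+E:\ \|\lambda\|_1\le K,\ \|Z\|_*\le K,\ \|E\|_F\le\alpha\Big\}.$$

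**Step 2: a flat separating matrix.** Suppose not. The set on the right is compact and convex, so there is a symmetric $B$ with

$$\langle B,M_{j_0}\rangle>K\max_{j\in J}|\langle B,M_j-M_{j_0}\rangle|+K\|B\|+\alpha\|B\|_F.$$

Rescale $B$ so that the left side equals $\alpha$, and put $\tau=\alpha/K$. Then

$$\|B\|_F\le1,\qquad\|B\|\le\tau,\qquad|\langle B,M_j\rangle-\alpha|\le\tau\quad(j\in J). \tag{7.2}$$

**Step 3: averaging near a random point.** Let $|B|=(B^2)^{1/2}$. For $0\le s\le1$, put $A_s=|B|+sB\succeq0$ and define

$$(P_s\psi)(y)=\mathbb E_{z\sim\mathcal N(0,A_s)}\,\psi(y+z).$$

If $Y\sim\mathcal N(0,I-|B|)$, then $\mathbb E(P_s\psi)(Y)=\int\psi\gamma_s$, where $\gamma_s=\mathcal N(0,I+sB)$.

Let $c_H$ be the weight of $H$ for a component of $f$, and minus its weight for a component of $g$. Components of the two mixtures are counted separately. Put

$$\phi=\sum_{H\text{ near}}c_He^{q_H},\qquad\mathcal B_s=\{\gamma_s>e\gamma\}\cup\bigcup_{H\text{ far}}\{H>\xi\gamma\}.$$

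We claim that, for $0\le s\le1/\Lambda$,

$$\int_{\mathcal B_s^c}|\phi|\gamma_s\le8\xi,\qquad\gamma_s(\mathcal B_s)\le C\xi^2. \tag{7.3}$$

Outside $\mathcal B_s$, we have $|\phi|\le|f-g|/\gamma+2\xi$ and $\gamma_s\le e\gamma$. This gives the first bound. For the second, Lemma 2.5 with $p=3\Lambda$ and Markov's inequality give $\gamma_s\{\gamma_s>e\gamma\}\le Ce^{-3\Lambda}$. For each of the at most $2k$ far components,

$$\gamma\{H>\xi\gamma\}\le\xi^{-1/2}\int\sqrt{H\gamma}\le\xi^{-1/2}(\xi/k)^3.$$

Together these prove the second bound.

Call $s_i=i/(2t\Lambda)$, for $i=0,\dots,2t$, the *nodes*. Each of the following events holds with probability at least $0.9$ over $y=Y$:

- (i) $\|b_H+M_Hy\|^2+\|M_H\|_F^2\le C_1\Lambda$ for all near $H$, where $C_1\ge3$;
- (ii) $\sum_{H\text{ near}}|c_H|\,(P_0e^{q_H})(y)\le20$;
- (iii) $P_s(|\phi|\mathbf 1_{\mathcal B_s^c})(y)\le Ct\xi$ at every node $s$;
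- (iv) $(P_s\mathbf 1_{\mathcal B_s})(y)\le Ct\xi^2$ at every node $s$.

Event (i) follows from (7.1), concentration of $\|M_HY\|$, and a union bound. The others follow from Markov's inequality, using $\int e^{q_H}\gamma=1$ and (7.3). Fix a point $y$ satisfying all four.

**Step 4: each component responds almost exponentially.** Fix a near $H$, and write $M=M_H$ and $v=b_H+My$. Evaluating the Gaussian integral and expanding the determinant and the inverse gives

$$(P_se^{q_H})(y)=\exp\big(q_H(y)+\tfrac12\langle A_s,M\rangle+\mathcal E_H(s)\big), \tag{7.4}$$

where

$$\mathcal E_H(s)=\sum_{l\ge2}\frac{\operatorname{tr}(A_sM)^l}{2l}+\frac12\sum_{l\ge0}v^\top(A_sM)^lA_sv.$$

These series make sense for complex $s$. If $\|A_s\|\le1/12$ and $\|M\|\le6$, then termwise estimates give

$$|\mathcal E_H(s)|\le\|A_s\|\big(\|M\|_F^2+\|v\|^2\big).$$

Put $\sigma=8C_1\Lambda\tau$, which is at most $1/2$ for large $C_*$. For complex $|s|\le1/\sigma$, we have $\|A_s\|\le1/(4C_1\Lambda)$. By (i), $\mathcal E_H$ is analytic on this disc and $|\mathcal E_H|\le1/4$ there.

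The same computation applies to $2q_H$, with a remainder of absolute value at most $1$. Hence, for real $0\le s\le1$,

$$(P_se^{2q_H})(y)^{1/2}\le C\,(P_se^{q_H})(y). \tag{7.5}$$

Define

$$u_H(s)=e^{-s\alpha/2}(P_se^{q_H})(y),\qquad\beta_H=\tfrac12\big(\langle B,M_H\rangle-\alpha\big).$$

By (7.4), $u_H(s)$ is a positive constant times $\exp(s\beta_H+\mathcal E_H(s))$. Since $|\beta_H|\le C\sqrt\Lambda$, event (ii) yields

$$\sum_{H\text{ near}}|c_H|u_H(s)\le C\qquad(0\le s\le1/\Lambda). \tag{7.6}$$

Fix $s\in[0,1]$. By Cauchy's estimate on a circle of radius $1/(2\sigma)$, the $l$-th derivative of $z\mapsto\exp(\mathcal E_H(s+z)-\mathcal E_H(s))$ at zero has absolute value at most $2\,l!\,(2\sigma)^l$. With $\eta=16t\sigma$, Leibniz's rule therefore gives

$$\Big|\frac{u_H^{(2t)}(s)}{u_H(s)}-\beta_H^{2t}\Big|\le2\sum_{l=1}^{2t}\Big(\frac\eta4\Big)^l|\beta_H|^{2t-l}.$$

We obtain two cases:

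$$|\beta_H|\ge\eta\ \Longrightarrow\ u_H^{(2t)}\ge0,\qquad\qquad|\beta_H|\le\eta\ \Longrightarrow\ |u_H^{(2t)}|\le2\eta^{2t}u_H. \tag{7.7}$$

**Step 5: the difference is large at some node.** Let

$$\Phi(s)=\sum_{H\text{ near}}c_Hu_H(s)=e^{-s\alpha/2}(P_s\phi)(y).$$

The target component has weight at least $w$, and $u_\gamma(s)=e^{-s\alpha/2}$. By (7.2), all near components of $g$ fall under the second case of (7.7). The other near components of $f$ have $c_H\ge0$ and may fall under either case. Using (7.6), for $0\le s\le1/\Lambda$ we get

$$\Phi^{(2t)}(s)\ge\frac w2\Big(\frac\alpha2\Big)^{2t}-C\eta^{2t}\ge\frac w4\Big(\frac\alpha2\Big)^{2t}.$$

The last inequality holds for large $C_*$, because $\eta=(128C_1/C_*)\,\alpha w^{1/(2t)}$.

The $2t$-th finite difference of $\Phi$ over the nodes equals $(2t\Lambda)^{-2t}\Phi^{(2t)}(s)$ for some $s\in[0,1/\Lambda]$. Its absolute value is at most $4^t\max_i|\Phi(s_i)|$. Thus

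$$\max_i|\Phi(s_i)|\ge\frac w4\Big(\frac{\alpha}{8t\Lambda}\Big)^{2t}. \tag{7.8}$$

**Step 6: the difference is small at every node.** At a node $s$, the Cauchy–Schwarz inequality gives

$$|\Phi(s)|\le P_s(|\phi|\mathbf 1_{\mathcal B_s^c})(y)+(P_s\mathbf 1_{\mathcal B_s})(y)^{1/2}\sum_{H\text{ near}}|c_H|\,(P_se^{2q_H})(y)^{1/2}.$$

By (iii), (iv), (7.5) and (7.6), this is at most $Ct\xi$. But $\xi\le w(\alpha/(C_*t\Lambda))^{2t}$ by assumption. For large $C_*$, this contradicts (7.8). ∎

## 8 List Decoding GMMs

*Proof of Theorem 3.2.* Put $\alpha'=\alpha/300$, and write $\xi=w(\alpha/(C_2\ell^2))^{2t}$. Define $\Lambda$ and $K$ as in Theorem 7.1. We have $t\le\ell$ and $\Lambda\le(11+2\log C_2)\ell$. So, for a large constant $C_2$, the hypothesis $\xi\le(\alpha'/K)^{2t}$ holds. Let

$$Q=\lceil CK^2\Lambda/\alpha'^2\rceil\le C\ell^5w^{-1/t}/\alpha^2.$$

Fix a $1/2$-net $\mathcal S$ of the unit sphere with $|\mathcal S|\le5^d$. The unit ball is contained in $2\operatorname{conv}\mathcal S$.

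**The list.** Let $\Sigma_j$ denote the covariances of $g$. Enumerate all of the following choices:

- a component $i$ of $g$, and a pair $(\mu_0,S)$ from Lemma 5.1 for this component, with $u=\log(2k/w)$ and accuracy $\alpha'$;
- indices $j_0,j_1,\dots,j_Q$ of components of $g$, and signs $\epsilon_1,\dots,\epsilon_Q$;
- vectors $x_1,y_1,\dots,x_Q,y_Q\in\mathcal S$.

For each choice, put $T_j=T(\Sigma_j)$ and form

$$T^\circ=T_{j_0}+\frac KQ\sum_{l=1}^Q\epsilon_l(T_{j_l}-T_{j_0})+\frac{2K}Q\sum_{l=1}^Q(x_ly_l^\top+y_lx_l^\top).$$

If all eigenvalues of $T^\circ$ lie in $[1/5,4/5]$, add $\mathcal N(\mu_0,\Sigma^\circ)$ to $\mathcal L(g)$, where

$$\Sigma^\circ=S^{1/2}\big((T^\circ)^{-1}-I\big)S^{1/2}.$$

The logarithm of the number of choices is at most $Cd\ell^2+CQ(d+\log2k)\le dR_t$. This proves part 2.

**Accuracy.** Let $G=\mathcal N(\mu,\Sigma)$ be a heavy component of $f$. By Lemmas 5.2 and 5.1, one of the enumerated pairs satisfies (5.1) with accuracy $\alpha'$. Apply Theorem 7.1 with this $S$ and accuracy $\alpha'$.

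In the resulting decomposition, the sum over $J$ is $K$ times a convex combination of the matrices $\pm(T_j-T_{j_0})$, each of Frobenius norm at most $C\sqrt\Lambda$. By the spectral theorem, $Z$ is $4K$ times a convex combination of the matrices $(xy^\top+yx^\top)/2$ with $x,y\in\mathcal S$. Maurey's lemma approximates each of the two terms to within $\alpha'$. Hence some enumerated $T^\circ$ satisfies $\|T^\circ-T(\Sigma)\|_F\le3\alpha'$.

The eigenvalues of $T(\Sigma)$ lie in $[1/4,3/4]$, so this choice is kept, and

$$\|\Sigma^{-1/2}(\Sigma^\circ-\Sigma)\Sigma^{-1/2}\|_F\le3\,\|(T^\circ)^{-1}-T(\Sigma)^{-1}\|_F\le180\alpha'.$$

By (2.1), $d_{\rm TV}(G,\mathcal N(\mu_0,\Sigma^\circ))\le270\alpha'+\alpha'/2\le\alpha$. This proves part 1.

**Low rank.** For a choice that is kept, put $X=S^{-1/2}T^\circ S^{-1/2}$, so that $\Sigma^\circ=X^{-1}-S$. Put $W_j=(\Sigma_i+\Sigma_j)^{-1}$ and

$$X_0=W_{j_0}+\frac KQ\sum_{l=1}^Q\epsilon_l(W_{j_l}-W_{j_0}).$$

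Since $S-\Sigma_i$ has rank at most $C\ell$, so does each $(S+\Sigma_j)^{-1}-W_j$. Therefore $X-X_0$ has rank at most $CQ\ell$. As $X$ is invertible, the nullity of $X_0$ obeys the same bound. Writing $X_0^+$ for the pseudoinverse, we have

$$X^{-1}-X_0^+=X^{-1}(I-X_0X_0^+)-X^{-1}(X-X_0)X_0^+.$$

It follows that $\Sigma^\circ$ differs from $X_0^+-\Sigma_i$ by a matrix of rank at most $CQ\ell\le R_t$. The matrix $X_0^+-\Sigma_i$ depends only on the indices and signs, so it takes at most $k^2(2k)^Q\le e^{R_t}$ values. This proves part 3.

Finally, obtain $g$ from Theorem 2.3 and output $\mathcal L(g)$. This is post-processing, so the list is private whenever $g$ is. ∎

Theorem 2.4 applied to $\mathcal L(g)$ proves Corollary 3.5(1). For the upper bound in Corollary 3.4, take $t=\lceil\log k/\log\log k\rceil$. Then $w^{-1/t}\le\log k$, $\ell=O(\log^2k)$ and $1/\xi=\mathrm{poly}(k)$.

## 9 Lower Bounds

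Fix $1\le r\le d/2$. For an $r$-dimensional subspace $V$ with orthogonal projection $P_V$, write

$$G_x=G_x^V=\mathcal N(0,I-xP_V).$$

The hidden component will be $G_a$, where $a=C_3\alpha/\sqrt r$ and $C_3=300/c_0$. We take $\alpha_0$ small enough that $C_3\alpha\le1/8$.

A direct computation gives $\int G_xG_y/\gamma=(1-xy)^{-r/2}$. The coefficient of $(xy)^j$ in this function lies in $[0,r^j]$. So a finitely supported signed measure $\nu$ on $[-a,a]$, with moments $\nu_j=\int x^j\,d\nu$, satisfies

$$\int\frac{\big(\int G_x\,d\nu(x)\big)^2}{\gamma}\le\sum_{j\ge0}r^j\nu_j^2. \tag{9.1}$$

### 9.1 Two lemmas

**Lemma 9.1.** Suppose that for every $V$ there are distributions $f_V,f_V^\circ$ with

$$d_{\rm TV}(f_V,f_V^\circ)\le\frac1{6n},\qquad\chi^2(f_V^\circ\|\gamma)\le\frac{dr}n.$$

Consider an algorithm that receives $n$ samples from $f_V$ and $m$ samples from $G_a^V$, and outputs at most $L$ distributions. Suppose that for every $V$, with probability at least $2/3$, one of them is within TV distance $\alpha$ of $G_a^V$. Then $\log L+C_3^2\alpha^2m\ge2dr$.

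*Proof.* Take the packing of $e^{4dr}$ subspaces from Section 2.2. By (2.1), the corresponding Gaussians $G_a^V$ are pairwise more than $2\alpha$ apart. Let $E_V$ be the event that the list contains a distribution within $\alpha$ of $G_a^V$. At most $L$ of these events can occur together.

After replacing $f_V$ with $f_V^\circ$, the event $E_V$ still has probability at least $1/2$. Also $1+\chi^2(G_a\|\gamma)=(1-a^2)^{-r/2}\le e^{C_3^2\alpha^2}$. By the Cauchy–Schwarz inequality, when all $n+m$ samples come from $\gamma$,

$$\Pr[E_V]\ge\tfrac14\exp(-dr-C_3^2\alpha^2m).$$

Sum over $V$ and use $dr\ge\log4$. ∎

**Lemma 9.2.** Let $0\le x\le1/8$ and $\theta_x=(1-4x)^{r/2}$, so that $\theta_x\ge e^{-4xr}$. Then $\gamma-\theta_xG_x\ge0$. For every integer $J\ge1$, this function is within $L^1$ distance $2r3^{-J}$ of a nonnegative combination of at most $rJ$ Gaussians with the same integral.

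*Proof.* Assume $x>0$. Let $\varphi_v$ be the density of $\mathcal N(0,v)$ on the line, and put $\vartheta=\sqrt{1-4x}$. The function $\pi=\varphi_{1/4}-\vartheta\varphi_{1/4-x}$ is nonnegative, and

$$\varphi_1-\vartheta\varphi_{1-x}=\pi*\varphi_{3/4}.$$

In an orthonormal basis that begins with a basis of $V$, telescoping gives

$$\gamma-\theta_xG_x=\sum_{i=1}^r\vartheta^{i-1}\,\varphi_{1-x}^{\otimes(i-1)}\otimes(\pi*\varphi_{3/4})\otimes\varphi_1^{\otimes(d-i)}.$$

Replace $\pi$ by its $J$-point Gauss quadrature, which is a nonnegative measure of the same mass. Each summand becomes a nonnegative combination of $J$ Gaussians. By Lemma A.1, each changes by at most $2\cdot3^{-J}$ in $L^1$. ∎

### 9.2 Mixtures

*Proof of Theorem 3.3 and Corollary 3.5(2).* In each case we construct a $k$-mixture $f_V$ with heavy component $G_a$ that satisfies the hypotheses of Lemma 9.1. The theorem then follows with $m=0$, and the corollary with $L=1$. Put $J=\lceil\log_3(6nr)\rceil$.

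**Case 1.** Take $f_V=f_V^\circ=wG_a+wG_{-a}+(1-2w)\gamma$. Apply (9.1) to $\nu=\delta_a+\delta_{-a}-2\delta_0$, whose moments of orders $0$ and $1$ vanish. This gives $\chi^2(f_V^\circ\|\gamma)\le8w^2(C_3\alpha)^4\le dr/n$.

**Case 3.** For small $c$, the hypothesis gives $4ar\le\log(1/w)$, so $\theta_a\ge w$. Take $f_V^\circ=\gamma=\theta_aG_a+(\gamma-\theta_aG_a)$. Obtain $f_V$ by applying Lemma 9.2 to the second term. It has at most $1+rJ$ components, and $d_{\rm TV}(f_V,\gamma)\le r3^{-J}\le1/(6n)$.

**Case 2.** If $ar\le1/4$, the construction of Case 3 applies. Otherwise, put $b=1/(8r)$, so that $2b\le a$. Consider the $2t+1$ nodes

$$x_l=b+lb/t\in[0,2b],\qquad l=-t,\dots,t.$$

Let $\omega_l$ be the sum of the values of the $l$-th Lagrange basis polynomial at $a$ and at $2b-a$. Define

$$\nu=\delta_a+\delta_{2b-a}-\sum_l\omega_l\delta_{x_l}.$$

By interpolation, $\nu$ annihilates polynomials of degree at most $2t$. It is symmetric about $b$, so it also annihilates $(x-b)^{2t+1}$. Both $a$ and $2b-a$ are within distance $a$ of every node. Hence

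$$\sum_l|\omega_l|\le2\Big(\frac{at}b\Big)^{2t}\sum_l\frac1{(t+l)!\,(t-l)!}\le2\Big(\frac{ea}b\Big)^{2t}.$$

For $j\ge2t+2$, it follows that $|\nu_j|\le2a^j+2(ea/b)^{2t}(2b)^j\le4(2ea)^j$.

Let $f_V^\circ=\gamma+w\int G_x\,d\nu(x)$, which has integral $1$. By (9.1),

$$\int\frac{(f_V^\circ-\gamma)^2}{\gamma}\le16w^2\sum_{j\ge2t+2}(2eC_3\alpha)^{2j}\le w^2(C\alpha)^{4t+4}\le\frac{dr}n.$$

We next check that $f_V^\circ$ is nonnegative. For $\omega_l>0$, put $\zeta_l=w\omega_l/\theta_{x_l}$. We have $\theta_{x_l}\ge1/e$, and $ar=C_3\alpha\sqrt r\le C_3\sqrt c\,w^{-1/(2t)}$. So, for small $c$,

$$\sum_{\omega_l>0}\zeta_l\le2ew\,(8e\,ar)^{2t}\le1.$$

Now write

$$f_V^\circ=wG_a+wG_{2b-a}+w\sum_{\omega_l<0}|\omega_l|G_{x_l}+\Big(1-\sum_{\omega_l>0}\zeta_l\Big)\gamma+\sum_{\omega_l>0}\zeta_l\big(\gamma-\theta_{x_l}G_{x_l}\big).$$

Every term is nonnegative. Apply Lemma 9.2 to each term of the last sum. The result is a mixture $f_V$ of at most $3+(2t+1)rJ$ Gaussians. It contains $G_a$ with weight at least $w$, and $d_{\rm TV}(f_V,f_V^\circ)\le r3^{-J}\le1/(6n)$. ∎

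The two lower bounds in Corollary 3.4 are Case 1 with $r=\lfloor d/2\rfloor$ and Case 3 with $r=1$.

### 9.3 Huber's contamination

*Proof of Theorem 3.1(2) and (3).* For part 2, take $r=\min\{\lfloor d/2\rfloor,\lfloor\rho/(16C_3^2)\rfloor\}$. By Lemma 9.2, $\gamma\ge wG_a^V$ for every $V$. Thus $\gamma$ is itself a valid contamination of each $G_a^V$, and Lemma 9.1 applies with $f_V=f_V^\circ=\gamma$ for every $n$.

For part 3, take $r=\lfloor d/2\rfloor$ and $p=\log(1/w)/(C_3\alpha)^2\ge2$. The assumption $d\ge C\rho$ gives $pa\le1/2$. By Lemma 2.5,

$$\mathbb E_\gamma(wG_a/\gamma)^p\le\epsilon_0:=\exp\big(-\rho/(2C_3^2)\big).$$

Consequently, $\epsilon:=\int(wG_a-\gamma)_+$ and $\int(wG_a-\gamma)_+^2/\gamma$ are both at most $\epsilon_0$. Set

$$f_V=f_V^\circ=wG_a+\frac{1-w}{1-w+\epsilon}\,(\gamma-wG_a)_+.$$

This is a valid contamination of $G_a$, and

$$f_V-\gamma=(wG_a-\gamma)_+-\frac{\epsilon}{1-w+\epsilon}\,(\gamma-wG_a)_+.$$

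Therefore $\chi^2(f_V\|\gamma)\le5\epsilon_0$. Since $\rho\ge1/\alpha_0^2$, this is at most $dr/n$ whenever $n\le d^2e^{c\rho}$. Apply Lemma 9.1. ∎

## 10 More on Related Work

### 10.1 List-decodable learning

Charikar, Steinhardt and Valiant [CSV17] studied list-decodable estimation and its use with a small set of verified samples. For means, Diakonikolas, Kane and Stewart [DKS18] bounded the number of candidates through the limited mass available under one density. They also obtained errors of the form $w^{-1/(2t)}$ from higher moments. Diakonikolas and Kane [DK20] traded moment order against the size of a cover for the means of a spherical mixture. Our arguments have these results as analogues, with flat changes of covariance in the role of changes of mean.

For covariances, [IK22, DKL+23] give efficient algorithms with lists whose size depends only on $w$. Theorem 3.1 shows that this is impossible at small TV error. The integral in (6.1) is the Shtarkov integral, whose relation to Gaussian width for location families is studied in [Mou23].

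### 10.2 Parameter estimation for GMMs

Polynomial bounds for fixed $k$ go back to [MV10], and robust versions appear in [LM21, BDJ+22]. The idea of recovering covariances up to a low-rank error is due to [BDJ+22]. Theorem 7.1 uses a different argument, needs no bounds on the parameters, and allows the rank to be polylogarithmic in $k$.

Sharp rates for a single estimate were obtained for two components in [HP15]. For recent work on a fixed number of components with unequal covariances, see [MWR27, SDM27]. Our lower bounds build on the hidden-direction constructions of [DKS17] and on the use of Gauss quadrature in [WY20]. The relative value of labeled and unlabeled samples in mixtures was studied by Castelli and Cover [CC96].

### 10.3 Density estimation and privacy

The private sample complexity in [AAL24] was improved in [AMN24], and every learnable class is now known to be privately learnable [AAB+26]. These results concern the density, and they serve as the input to Theorem 3.2. Chen and Kalavasis [CK26] use crude lists of components for efficient density estimation. Ben-David et al. [BBC+23] relate list decoding to private learning with public data. In Corollary 3.5, the public data only need to come from a mixture that contains the private distribution.

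It remains open whether the low-rank description in Theorem 3.2 can be computed in time polynomial in both $k$ and $d$.

## Appendix

*Proof of Lemma 2.5.* Diagonalize $X$. An eigenvalue $x$ contributes the factor

$$(1+x)^{(1-p)/2}\,(1-(p-1)x)^{-1/2}.$$

For $|y|\le1/2$, we have $-\log(1-y)\le y+y^2$. So the logarithm of this factor is at most $p(p-1)x^2/2$. Sum over the eigenvalues. ∎

**Lemma A.1.** Let $\pi$ be a nonzero even density with $0\le\pi\le\varphi_{1/4}$, not necessarily of mass one. Let $\pi_J$ be its $J$-point Gauss quadrature. Then $\|(\pi-\pi_J)*\varphi_{3/4}\|_1\le2\cdot3^{-J}$.

*Proof.* Let $\Delta_j$ be the $j$-th moment of $\pi-\pi_J$. It vanishes for $j<2J$, and by symmetry it vanishes for odd $j$. The error of Gauss quadrature is nonnegative on functions with a nonnegative $2J$-th derivative. Hence

$$0\le\Delta_{2l}\le\int x^{2l}\pi\le4^{-l}(2l-1)!!.$$

Now use the Cauchy–Schwarz inequality and the identity

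$$\int\frac{\varphi_{3/4}(z-x)\,\varphi_{3/4}(z-y)}{\varphi_{3/4}(z)}\,dz=e^{4xy/3}.$$

Since $((2l-1)!!)^2\le(2l)!$, we obtain

$$\|(\pi-\pi_J)*\varphi_{3/4}\|_1^2\le\sum_{j\ge0}\frac{(4/3)^j\Delta_j^2}{j!}\le\sum_{l\ge J}9^{-l}\le4\cdot9^{-J}.\qquad∎$$
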